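# ON THE MAXIMALITY OF SUMS OF MONOTONE OPERATORS RELATIVE TO A CONVEX SET IN A REFLEXIVE SPACE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Throughout, $X$ is a real Banach space, paired with its dual $X^*$ by $\langle x,x^*\rangle$. A multivalued mapping $T\colon X\to X^*$, with graph $G(T)$ and effective domain $D(T)$, is *monotone* if

$$\langle x-y,\,x^*-y^*\rangle\ge 0\quad\text{for all }(x,x^*),(y,y^*)\in G(T),\tag{1.1}$$

and *maximal* monotone if, in addition, it has no proper monotone extension. An example is the subdifferential $\partial f$ of a lower semicontinuous proper convex function $f$. We write $\operatorname{dom}f$ for the set where $f$ is finite.

Rockafellar [19, Theorem 1] proved that in a reflexive space the pointwise sum of two maximal monotone operators is maximal when

$$D(T_1)\cap\operatorname{int}D(T_2)\ne\varnothing.\tag{1.2}$$

Yang [25] and Boţ [3] have recently shown that this is false without reflexivity. Within reflexive spaces, the standard extension is the following.

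**THEOREM** (Attouch–Riahi–Théra [2], Chu [9]; see Simons [21]). *Two maximal monotone operators on a reflexive space have a maximal sum if*

$$\bigcup_{\lambda>0}\lambda\,(\operatorname{conv}D(T_2)-\operatorname{conv}D(T_1))\ \text{ is a closed subspace.}\tag{1.3}$$

Condition (1.3) always fails when the two domains span an infinite-dimensional affine set and lie in a compact set. Other criteria ask that one operator be dominated in norm by the other (Brézis–Crandall–Pazy [6]), that a set built from conjugates of representative functions be closed (Boţ–Csetnek–Wanka [4]), or that the graphs be piecewise polyhedral in finite dimensions (Li–Rockafellar–Sun [14]). Voisei [24] treats a closed convex domain contained in the other domain, but under a condition of the type (1.3).

Here we confine $T_1$ to an arbitrary closed convex set $K$ and replace (1.2) by an absorption condition involving only points of $K$. Under that condition we determine exactly when the sum theorem holds. The statement uses the function

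$$\psi_T(x)=\sup\{\langle x-z,z^*\rangle/(1+\|z\|)\mid (z,z^*)\in G(T)\}\tag{1.4}$$

from [21]. It is convex and lower semicontinuous, and it is finite on $D(T)$ by monotonicity. We abbreviate $\psi_{T_i}$ to $\psi_i$. Given sets $C\subset K$, a lower semicontinuous proper convex function $f$ will be called *admissible* if $\operatorname{dom}f\subset K$ and $f$ is bounded above on $C$.

**THEOREM 1.** *Let $X$ be reflexive, let $T_2$ be maximal monotone, and let $C\subset K$ be nonempty closed convex sets, with $C$ bounded. Assume that*

$$\text{for each }y\in K\text{ there are }u\in C,\ s\in(0,1]\text{ with }\psi_2(sy+(1-s)u)<\infty.\tag{1.5}$$

*Then the following are equivalent.*

(a) *$T_1+T_2$ is maximal for every maximal monotone $T_1$ such that $D(T_1)\subset K$ and $\psi_1$ is bounded above on $C$.*

(b) *$\partial f+T_2$ is maximal for every admissible $f$.*

(c) *If $f$ is admissible and $x\in\operatorname{dom}f\cap\operatorname{cl}D(T_2)$ satisfies*

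$$f(z)-f(x)+\langle z-x,z^*\rangle\ge0\quad\text{for all }(z,z^*)\in G(T_2),\tag{1.6}$$

*then $0\in\partial f(x)+T_2(x)$.*

The simplest case is $C=\{x_0\}$. Then (a) covers every maximal monotone $T_1$ with $x_0\in D(T_1)\subset K$, and (1.5) holds if each segment from $x_0$ to a point of $K$ begins with a piece lying in $D(T_2)$.

Property (c) is the conclusion of Minty's lemma [15] for variational inequalities. Thus, under (1.5), the sum theorem holds on $K$ precisely when Minty's lemma does, and it need only be tested on subdifferentials. Every pair satisfying (1.3) falls under Theorem 1 for suitable $C$ and $K$ (see §4). Auxiliary sums with normal cones have been used as tests before, in nonreflexive spaces and under (1.2); see Yao [26] and the account of the work of Verona and Verona in [25, §1].

One consequence needs no absorption hypothesis.

**COROLLARY.** *Let $X$ be reflexive, $K$ nonempty closed convex, and $T_2$ maximal monotone. If $\partial f+T_2$ is maximal for every lower semicontinuous proper convex $f$ with $\operatorname{dom}f\subset K$, then $T_1+T_2$ is maximal for every maximal monotone $T_1$ with $D(T_1)\subset K$.*

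Our second result has a hypothesis on the domains alone and concerns a limiting form of the sum. An *approximating sequence* for $(x,x^*)$ consists of pairs $(x_n,x_n^*)\in G(T_1)$ and $(y_n,y_n^*)\in G(T_2)$ such that

$$x_n\rightharpoonup x,\qquad y_n\rightharpoonup x,\qquad x_n^*+y_n^*\rightharpoonup x^*,\qquad \limsup_n d_n\le0,\tag{1.7}$$

where $\rightharpoonup$ is weak convergence and $d_n=\langle x_n-x,x_n^*\rangle+\langle y_n-x,y_n^*\rangle$. Let $T_1\oplus T_2$ be the operator whose graph consists of the pairs having an approximating sequence. It extends $T_1+T_2$. The definition is modeled on the sequential subdifferential calculus of Thibault [22]; compare Penot [16].

**THEOREM 2.** *Let $X$ be reflexive, let $T_1$ and $T_2$ be maximal monotone, and put $K=\operatorname{cl}D(T_1)$. Assume that some open convex set $W$ satisfies*

$$\varnothing\ne K\cap W\subset D(T_2)\subset\operatorname{cl}W.\tag{1.8}$$

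*Then $T_1\oplus T_2$ is maximal monotone and equals the variational sum of $T_1$ and $T_2$.*

The variational sum, recalled in §2, is due to Attouch–Baillon–Théra [1] and Revalski–Théra [17]. It is known to be maximal for two subdifferentials with intersecting domains, and when the closure of the pointwise sum is maximal. With $W=X$, condition (1.8) says only that $\operatorname{cl}D(T_1)\subset D(T_2)$.

Condition (1.8) does not make the pointwise sum maximal (Example 2). It does so when combined with a bound along rays.

**THEOREM 3.** *In the situation of Theorem 2, fix $x_0\in D(T_1)\cap W$. Assume that for each $x\in K\cap\operatorname{cl}W$ there are constants $\rho>0$ and $M$ with the following property: for each $z\in K\cap W$ there are arbitrarily small $t>0$ such that, at $y=x+t(z-x)$,*

$$\rho\|y^*\|\le\langle y-x_0,y^*\rangle+M\quad\text{for some }y^*\in T_2(y).\tag{1.9}$$

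*Then $T_1+T_2$ is maximal monotone.*

Inequality (1.9) resembles the quasiboundedness of Browder–Hess [8], but the constants may depend on $x$ in any manner and no bound on a neighborhood is required.

Rockafellar's theorem is a special case of Theorem 3. Indeed, under (1.2) the set $W=\operatorname{int}D(T_2)$ is convex, its closure contains $D(T_2)$, and the values of $T_2$ are bounded by some $L$ on a closed ball in $W$ of radius $\rho$ about $x_0$ [18, Theorem 1]. Monotonicity then gives
$$\rho\|y^*\|\le\langle y-x_0,y^*\rangle+L(\|y-x_0\|+\rho)$$
on all of $G(T_2)$. Example 1 gives a pair covered by Theorem 3 for which both (1.3) and the domination condition of [6] fail. We do not claim that our results contain those of [4], [6] or [14].

**2. Preliminary results.** From now on $X$ is reflexive and $T_1,T_2$ are maximal monotone. By Troyanski's theorem [23] and Asplund averaging, we may use a norm for which $X$ and $X^*$ are locally uniformly convex. Let $J$ be its duality mapping, which is strictly monotone. We use the following known facts.

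A monotone $T$ is maximal if and only if $T+J$ is onto. A maximal monotone operator with bounded domain has a zero [19, §2]. If $T$ is maximal, then $\operatorname{cl}D(T)$ is convex [21], and $G(T)$ is sequentially closed for strong convergence in $X$ and weak convergence in $X^*$.

For maximal $T$ and $\lambda>0$, the Yosida approximation $T_\lambda=(T^{-1}+\lambda J^{-1})^{-1}$ is single-valued, monotone, everywhere defined, demicontinuous and bounded on bounded sets [6]. Put $T_0=T$. By the theorem of Browder quoted in [19, §1], the operator $(T_1)_\lambda+(T_2)_\mu$ is maximal when $\lambda,\mu\ge0$ and $\lambda+\mu>0$. The graph of the *variational sum* consists of the pairs whose distance from $G((T_1)_\lambda+(T_2)_\mu)$ tends to $0$ as such $(\lambda,\mu)$ tend to $(0,0)$. It is monotone.

We say that an approximating sequence for $(x,x^*)$ has *defect* $\delta\ge0$ if $\limsup d_n\le-\delta$. Note that $x\in\operatorname{cl}D(T_1)\cap\operatorname{cl}D(T_2)$. With the sequence we associate the affine functions

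$$g_n(z)=\langle z-x_n,x_n^*\rangle=\langle z-x,x_n^*+y_n^*\rangle-d_n-\langle z-y_n,y_n^*\rangle.\tag{2.1}$$

Applying monotonicity to the two expressions gives

$$\limsup_n g_n(z)\le\langle z-x,z^*\rangle\quad\text{if }z^*\in T_1(z),\tag{2.2}$$

$$\liminf_n g_n(z)\ge\langle z-x,x^*-z^*\rangle+\delta\quad\text{if }z^*\in T_2(z).\tag{2.3}$$

Applying (1.4) instead gives, for every bounded set $B$,

$$\sup_B\psi_1<\infty\ \Rightarrow\ \sup_n\sup_B g_n<\infty,\qquad \sup_B\psi_2<\infty\ \Rightarrow\ \inf_n\inf_B g_n>-\infty.\tag{2.4}$$

The first proposition adapts the approximation method of [6].

**PROPOSITION 1.** *Suppose that $\psi_1$ and $\psi_2$ are finite at a common point $u_0$, and that no approximating sequence has a positive defect. Let $v^*\in X^*$, let $\lambda_n,\mu_n\ge0$ tend to $0$ with $\lambda_n+\mu_n>0$, and let $z_n$ solve*

$$v^*\in J(z_n)+(T_1)_{\lambda_n}(z_n)+(T_2)_{\mu_n}(z_n).$$

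*Then a subsequence of $(z_n,J(z_n))$ converges strongly to a pair $(x,J(x))$ with $v^*-J(x)\in(T_1\oplus T_2)(x)$.*

**Proof.** We have $v^*=J(z_n)+x_n^*+y_n^*$, where $x_n^*\in T_1(x_n)$, $y_n^*\in T_2(y_n)$, and

$$x_n=z_n-\lambda_nJ^{-1}(x_n^*),\qquad y_n=z_n-\mu_nJ^{-1}(y_n^*).$$

Put $e_n=\lambda_n\|x_n^*\|^2+\mu_n\|y_n^*\|^2$. Then $\|x_n-z_n\|^2\le\lambda_ne_n$ and $\|y_n-z_n\|^2\le\mu_ne_n$. By (1.4), there is a constant $M$ with

$$e_n+\langle z_n-u_0,J(z_n)-v^*\rangle=\langle u_0-x_n,x_n^*\rangle+\langle u_0-y_n,y_n^*\rangle\le M(1+\|z_n\|+\sqrt{e_n}).$$

Hence $z_n$ and $e_n$ are bounded, and $x_n-z_n$ and $y_n-z_n$ tend to $0$.

Pass to a subsequence along which $z_n\rightharpoonup x$, $J(z_n)\rightharpoonup j$, and $\langle z_n-x,J(z_n)\rangle+e_n$ has a limit $\delta$. Monotonicity of $J$ gives $\delta\ge0$. Since $d_n=\langle z_n-x,v^*-J(z_n)\rangle-e_n\to-\delta$, we have an approximating sequence for $(x,v^*-j)$ with defect $\delta$. Thus $\delta=0$, and

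$$\limsup\|z_n\|^2\le\langle x,j\rangle\le\|x\|\,\|j\|,\qquad \max\{\|x\|,\|j\|\}\le\liminf\|z_n\|.$$

It follows that $\|z_n\|\to\|x\|=\|j\|$ and $j=J(x)$. Local uniform convexity makes both convergences strong. ∎

**COROLLARY.** *If $\psi_1$ and $\psi_2$ are finite at a common point and $T_1\oplus T_2=T_1+T_2$, then $T_1+T_2$ is maximal.*

**Proof.** The limit $x$ of any approximating sequence lies in both domains, so (2.2) and (2.3) with $z=x$ force $\delta=0$. By Proposition 1, $T_1+T_2+J$ is onto. ∎

The next result takes the place of local boundedness. Call a bounded set *$\sigma$-convex* if it contains all countable convex combinations of its points. The successive choice of near minimizers below follows the pattern of James [12] and Simons [20]. The estimate at each step was suggested by the decay of the gap function under best response dynamics [11].

**PROPOSITION 2.** *Let $\Delta\subset X$ be bounded and $\sigma$-convex, let $S\colon\Delta\to X^*$ be single-valued and monotone, and let $p\in\operatorname{cl}\Delta$. Then*

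$$\inf_{y\in\Delta}\langle y-p,S(y)\rangle\le0.$$

**Proof.** Take $p=0$ and suppose the infimum is positive. For $\rho>0$ the set $\Delta(\rho)=\{y\in\Delta\mid\|y\|\le\rho\}$ is nonempty and $\sigma$-convex. We construct positive numbers $\rho_0\ge\rho_1\ge\cdots$ and points $\eta_k\in\Delta(\rho_k)$ such that the monotone mappings

$$S_k(\zeta)=S\Big(\sum_{j<k}2^{-j-1}\eta_j+2^{-k}\zeta\Big),\qquad\zeta\in\Delta,$$

satisfy

$$m_k:=\inf_{\zeta\in\Delta(\rho_k)}\langle\zeta,S_k(\zeta)\rangle>0,\qquad m_k\ge k\rho_k.\tag{2.5}$$

Start with $\rho_0=1$. Given (2.5) for $k$, choose $\eta_k\in\Delta(\rho_k)$ with $\langle\eta_k,S_k(\eta_k)\rangle\le\frac32m_k$. We have $S_{k+1}(\zeta)=S_k(\frac12(\eta_k+\zeta))$. For $\rho\le\rho_k$ and $\zeta\in\Delta(\rho)$, monotonicity of $S_k$ therefore gives

$$\begin{aligned}m_k&\le\langle\zeta,S_{k+1}(\zeta)\rangle+\tfrac12\langle\eta_k-\zeta,S_{k+1}(\zeta)\rangle\\&\le\langle\zeta,S_{k+1}(\zeta)\rangle+\tfrac12\langle\eta_k-\zeta,S_k(\eta_k)\rangle\\&\le\langle\zeta,S_{k+1}(\zeta)\rangle+\tfrac34m_k+\tfrac12\rho\|S_k(\eta_k)\|.\end{aligned}$$

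Take $\rho_{k+1}=\rho$ so small that $\frac12\rho\|S_k(\eta_k)\|$ and $(k+1)\rho$ are at most $m_k/8$. Then $m_{k+1}\ge m_k/8$, and (2.5) holds for $k+1$.

Now let $y=\sum_{j\ge0}2^{-j-1}\eta_j\in\Delta$. For every $k$, the point $\zeta_k=\sum_{j\ge k}2^{k-j-1}\eta_j$ lies in $\Delta(\rho_k)$, and $S_k(\zeta_k)=S(y)$. Hence $k\rho_k\le\langle\zeta_k,S(y)\rangle\le\rho_k\|S(y)\|$ for all $k$, which is impossible. ∎

The remaining propositions treat two situations together.

*Case I.* The hypotheses of Theorem 1 and property (b) hold, and $T_1$ is as in (a).

*Case II.* The hypotheses of Theorem 2 hold, and $C=\{x_0\}$ with $x_0\in D(T_1)\cap W$.

In both cases (1.5) holds and $\psi_1$ is bounded above on $C$. Applying (1.5) to a point of $C$, we also obtain $u_0\in C$ with $\psi_2(u_0)<\infty$.

Since $T_2$ need not be defined on all of $K$, it must be modified before Proposition 2 can be used.

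**PROPOSITION 3.** *In Case I or II, let $p\in K\cap\operatorname{cl}D(T_2)$, $c>0$ and $\varepsilon>0$. There are a closed ball $U$ of positive radius about $p$ and a single-valued monotone $S\colon K\cap U\to X^*$ with the following property. For each $y\in K\cap U$ there are $s\in(0,1]$ and $u\in C$ such that $z=sy+(1-s)u$ and $z^*=sS(y)$ satisfy*

$$z^*\in T_2(z),\qquad\langle y-z,z^*\rangle\ge(1-s)c-\varepsilon.\tag{2.6}$$

**Proof.** In Case II, fix $x_0^*\in T_2(x_0)$ and choose one $s\in(0,1)$ with

$$(1-s)\big(c+(\|p-x_0\|+1)\|x_0^*\|\big)\le\varepsilon.$$

The point $sp+(1-s)x_0$ lies in $W$. Hence, for a sufficiently small ball $U$ of radius at most $1$, we have $z=sy+(1-s)x_0\in K\cap W$ for all $y\in K\cap U$. Select any $z^*\in T_2(z)$ and put $S(y)=z^*/s$. Then $S$ is monotone, and (2.6) follows from

$$\langle y-z,z^*\rangle=(1-s)\langle y-x_0,z^*\rangle\ge(1-s)\langle y-x_0,x_0^*\rangle.$$

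In Case I we define $S$ on all of $K$. Fix $y\in K$ and consider the weakly compact convex set

$$\Gamma=\{(sy+(1-s)u,\ s)\mid u\in C,\ 0\le s\le1\}.$$

Let $R$ bound the norms of its first components. By (1.5) there is $(v,s_1)\in\Gamma$ with $s_1>0$ and $\psi_2(v)<\infty$. Choose $\tau\in(0,s_1)$ with $c\log(s_1/\tau)>|\psi_2(v)|(1+R)$. Let $\varphi(s)=-c\log s$ on $[\tau,1]$, continued to $[0,\tau]$ along its tangent at $\tau$. Then $\varphi$ is convex and decreasing, and

$$f(z)=\min\{\varphi(s)\mid(z,s)\in\Gamma\}\qquad(\min\varnothing=+\infty)$$

is admissible.

By (b), $\partial f+T_2$ is maximal. Its domain is bounded, so there is $(z,z^*)\in G(T_2)$ with $-z^*\in\partial f(z)$. Let $s$ attain the minimum defining $f(z)$, and write $z=sy+(1-s)u$. Then $(z,s)$ minimizes $\varphi(s')+\langle z',z^*\rangle$ over $(z',s')\in\Gamma$. In particular,

$$\varphi(s)-\varphi(s_1)\le\langle v-z,z^*\rangle\le|\psi_2(v)|(1+R)<\varphi(\tau)-\varphi(s_1).$$

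Thus $s>\tau$ and $\varphi'(s)=-cr$, where $r=1/s$. The first order conditions in the directions of $(y,1)$ and $(u',0)$ read

$$\langle y-z,z^*\rangle\ge c(r-1),\qquad\langle z-u',z^*\rangle\le c\quad\text{for all }u'\in C.\tag{2.7}$$

Put $S(y)=rz^*$. Since $r-1\ge1-s$, (2.6) holds.

To check monotonicity, take $y_1,y_2\in K$ and index their data accordingly. We have

$$y_1-y_2=(y_1-z_1)+r_2(z_1-z_2)-(r_2-1)(z_1-u_2).$$

By (2.7),

$$\langle y_1-y_2,r_1z_1^*\rangle\ge r_1r_2\langle z_1-z_2,z_1^*\rangle+cr_1(r_1-r_2).$$

Adding the same inequality with the indices exchanged, we obtain

$$\langle y_1-y_2,S(y_1)-S(y_2)\rangle\ge r_1r_2\langle z_1-z_2,z_1^*-z_2^*\rangle+c(r_1-r_2)^2\ge0.\qquad∎$$

**PROPOSITION 4.** *In Case I or II, let $(x,x^*)$ and $(\bar x,\bar x^*)$ have approximating sequences with defects $\delta$ and $\bar\delta$. Put*

$$p=\tfrac12(x+\bar x),\qquad\gamma=\tfrac12(\delta+\bar\delta)-\tfrac14\langle x-\bar x,x^*-\bar x^*\rangle.$$

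*If $(w_k,w_k^*)\in G(T_1)$ and $w_k\rightharpoonup p$, then $\gamma\le\liminf_k\langle w_k-p,w_k^*\rangle$.*

**Proof.** Let $g_n$ and $\bar g_n$ be the functions (2.1) of the two sequences. Put $p^*=\frac12(x^*+\bar x^*)$ and

$$F_n(z)=\tfrac12\big(g_n(z)+\bar g_n(z)\big)-\langle z-p,p^*\rangle.$$

From (2.2) and (2.3),

$$\limsup_nF_n(z)\le\langle z-p,z^*-p^*\rangle\quad\text{if }z^*\in T_1(z),\tag{2.8}$$

$$\liminf_nF_n(z)\ge\gamma-\langle z-p,z^*\rangle\quad\text{if }z^*\in T_2(z).\tag{2.9}$$

By (2.4), there is $c_0$ such that $F_n\le c_0$ on $C$ for all $n$.

We first show that

$$\beta:=\sup_nF_n(p)<\infty.\tag{2.10}$$

For each positive integer $m$, let $E_m$ be the set of $y\in\operatorname{cl}D(T_1)$ such that $\psi_2(\frac1my+(1-\frac1m)u)\le m$ for some $u\in C$. It is closed, because $C$ is weakly compact and $\psi_2$ is weakly lower semicontinuous. Taking convex combinations of $u_0$ with the point supplied by (1.5) shows that the sets $E_m$ cover $\operatorname{cl}D(T_1)$. By Baire's theorem, some $E_m$ is a neighborhood, relative to $\operatorname{cl}D(T_1)$, of a point $a\in D(T_1)$. Fix $a^*\in T_1(a)$.

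Given $R>0$, choose $t\in(0,1)$ so that $(1-t)a+tz\in E_m$ whenever $z\in D(T_1)$ and $\|z\|\le R$. For such a $z$ there is $u\in C$ for which

$$v=\tfrac{1-t}m\,a+\tfrac tm\,z+\big(1-\tfrac1m\big)u$$

satisfies $\psi_2(v)\le m$. These points $v$ form a bounded set. By (2.4), $F_n(v)\ge-M$ with $M$ independent of $n$ and $z$. Now (2.8) yields, for every $z^*\in T_1(z)$,

$$-M\le\tfrac{1-t}m\langle a-p,a^*-p^*\rangle+\tfrac tm\langle z-p,z^*-p^*\rangle+\big(1-\tfrac1m\big)c_0.$$

So $\langle p-z,z^*\rangle$ is bounded above for $(z,z^*)\in G(T_1)$ with $\|z\|\le R$. For large $R$, all the numbers $g_n(p)$ and $\bar g_n(p)$ are of this form. This proves (2.10).

Suppose the proposition is false. After passing to a subsequence, there is $\theta<\gamma$ with $\langle w_k-p,w_k^*-p^*\rangle<\theta$ for all $k$. Mazur's theorem provides finite convex combinations $\zeta_i$ of the $w_k$ converging strongly to $p$. By (2.8) and (2.10),

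$$\limsup_nF_n(\zeta_i)<\theta\ \text{ for each }i,\qquad\lim_iF_n(\zeta_i)\le\beta\ \text{ for each }n.$$

Choosing indices alternately, we find a subsequence, again written $\zeta_i$, and $n_1<n_2<\cdots$ such that

$$F_{n_j}(\zeta_i)\le\theta\quad(i\le j),\qquad F_{n_j}(\zeta_i)\le\beta+1\quad(i>j).$$

Let $\Delta\subset K$ be the set of all countable convex combinations $y=\sum\mu_i\zeta_i$. It is bounded and $\sigma$-convex, and $p\in\operatorname{cl}\Delta$. For such $y$ we have $F_{n_j}(y)\le\theta\sum_{i\le j}\mu_i+(\beta+1)\sum_{i>j}\mu_i$. Consequently

$$\limsup_jF_{n_j}(y)\le\theta\quad\text{for all }y\in\Delta.\tag{2.11}$$

Apply Proposition 3 with $c=|c_0-\theta|+1$ and $\varepsilon=(\gamma-\theta)/3$. Proposition 2, applied on $\Delta\cap U$, gives a point $y$ of that set with $\langle y-p,S(y)\rangle\le\varepsilon$. For the corresponding $s,u,z,z^*$, (2.6) gives

$$\langle z-p,z^*\rangle=s\langle y-p,S(y)\rangle-\langle y-z,z^*\rangle\le2\varepsilon-(1-s)c.$$

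Combining this with (2.9) and (2.11), we get

$$\gamma-2\varepsilon+(1-s)c\le\liminf_nF_n(z)\le s\theta+(1-s)c_0\le\theta+(1-s)c.$$

Thus $\gamma-\theta\le2\varepsilon$, contrary to the choice of $\varepsilon$. ∎

**3. Proofs of the main results.**

**Proof of Theorem 1.** *(a) implies (b).* An admissible $f$ has a continuous affine minorant. Hence there is $M$ with $\langle u-z,z^*\rangle\le f(u)-f(z)\le M(1+\|z\|)$ for $u\in C$ and $z^*\in\partial f(z)$. So $\partial f$ is among the operators in (a).

*(b) implies (c).* If (1.6) holds, $w^*\in\partial f(z)$ and $z^*\in T_2(z)$, then

$$\langle z-x,w^*+z^*\rangle\ge f(z)-f(x)+\langle z-x,z^*\rangle\ge0.$$

Maximality gives $0\in(\partial f+T_2)(x)$.

*(c) implies (b).* Let $T_1=\partial f$ with $f$ admissible. By (1.5) there is $u_0\in C$ with $\psi_2(u_0)<\infty$, and $\psi_1(u_0)<\infty$ as shown above. Take an approximating sequence for $(x,x^*)$. Then $g_n(z)\le f(z)-f(x_n)$ for all $z$.

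Since $g_n(u_0)$ is bounded below by (2.4), weak lower semicontinuity gives $f(x)\le\liminf f(x_n)<\infty$. By (2.3),

$$f(z)-f(x)\ge\langle z-x,x^*-z^*\rangle\quad\text{for all }(z,z^*)\in G(T_2).\tag{3.1}$$

This is (1.6) for the admissible function $f-x^*$, so $x^*\in\partial f(x)+T_2(x)$. The corollary to Proposition 1 now gives (b).

*(b) and (c) imply (a).* We are in Case I. By the same corollary, it is enough to show that a pair $(x,x^*)$ with an approximating sequence belongs to $G(T_1+T_2)$.

Put $\alpha_n=g_n(x)$. Use Proposition 4 with this sequence in both roles, with $\delta=\bar\delta=0$ and $(w_k,w_k^*)=(x_k,x_k^*)$. It gives $\limsup\alpha_n\le0$, so $\alpha_n^+=\max\{\alpha_n,0\}$ tends to $0$. Define

$$f(z)=\sup_n\{g_n(z)-\alpha_n^+-1/n\}\quad(z\in K),\qquad f(z)=+\infty\quad(z\notin K).$$

This function is admissible by (2.4). It satisfies $f(x)\le0$ and $f\ge\liminf g_n$, so (2.3) gives (3.1) again. By (c), there is $y^*\in T_2(x)$ with

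$$x^*-y^*\in\partial f(x).\tag{3.2}$$

We may now put $z=x$ in (2.3), obtaining $\liminf\alpha_n\ge0$. Therefore $\alpha_n\to0$ and $f(x)=0$.

Let $(z,z^*)\in G(T_1)$ and $0<t<1$. Since $g_n(x+t(z-x))=(1-t)\alpha_n+tg_n(z)$, (3.2) yields

$$\langle z-x,x^*-y^*\rangle\le\frac{f(x+t(z-x))}t\le\sup_n\Big\{g_n(z)-\frac1{nt}\Big\}.$$

As $t\downarrow0$, each term on the right tends to $-\infty$. The limit of the supremum is therefore at most $\limsup g_n(z)$, which by (2.2) is at most $\langle z-x,z^*\rangle$. By the maximality of $T_1$, we conclude that $x^*-y^*\in T_1(x)$. ∎

**Proof of the corollary to Theorem 1.** Taking for $f$ the indicator of a point of $K$ shows that $K\subset D(T_2)$, since a maximal operator has nonempty graph. Given $T_1$, let $C$ consist of one point of $D(T_1)$. Then (1.5) holds with $s=1$, and (b) implies (a). ∎

**Proof of Theorem 2.** We are in Case II. Take two approximating sequences, with the notation of Proposition 4. By the surjectivity criterion of §2, applied to a translate of $T_1/k$, there are $w_k$ with

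$$w_k^*:=-kJ(w_k-p)\in T_1(w_k).$$

For $(z,z^*)\in G(T_1)$, monotonicity gives

$$\|w_k-p\|^2\le\|z-p\|\,\|w_k-p\|+k^{-1}\|z^*\|\,\|z-w_k\|.$$

Hence $\limsup\|w_k-p\|\le\|z-p\|$. Since $p\in\operatorname{cl}D(T_1)$, it follows that $w_k\to p$. Also $\langle w_k-p,w_k^*\rangle\le0$, so Proposition 4 gives

$$\langle x-\bar x,x^*-\bar x^*\rangle\ge2(\delta+\bar\delta).\tag{3.3}$$

Thus $T=T_1\oplus T_2$ is monotone. Using the same sequence twice in (3.3) shows that no defect is positive. By Proposition 1, $T+J$ is onto, and $T$ is maximal.

Now let $(x,x^*)\in G(T)$ and take $v^*=x^*+J(x)$ in Proposition 1. As $J$ is strictly monotone, $x$ is the only solution of $v^*\in(T+J)(x)$. Every subsequence of $(z_n,v^*-J(z_n))$ therefore has a further subsequence converging strongly to $(x,x^*)$, whatever the choice of $\lambda_n,\mu_n$. So the variational sum extends $T$. Being monotone, it equals $T$. ∎

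**Proof of Theorem 3.** Condition (1.5) holds with $C=\{x_0\}$, so by Theorem 1 it suffices to verify (c). Let $f$ and $x$ be as in (c). Then $x\in K\cap\operatorname{cl}W$. With the constants $\rho,M$ belonging to $x$, put

$$Q=\{u^*\in T_2(x)\mid\rho\|u^*\|\le\langle x-x_0,u^*\rangle+M\},\qquad h(z)=\sup_{u^*\in Q}\langle z-x,u^*\rangle.$$

The set $Q$ is closed and convex, and $h\le M$ on the ball of radius $\rho$ about $x_0$.

Let $z\in\operatorname{dom}f\cap\operatorname{cl}W$ and $0<s<1$. The point $z_s=(1-s)z+sx_0$ lies in $\operatorname{dom}f\cap W$. Choose $t_n\downarrow0$ and $v_n^*\in T_2(v_n)$ satisfying (1.9) at $v_n=x+t_n(z_s-x)$. By (1.6) and the convexity of $f$,

$$\langle z_s-x,v_n^*\rangle\ge f(x)-f(z_s).\tag{3.4}$$

Thus $\langle z_s-v_n,v_n^*\rangle$ is bounded below. On the other hand, $\langle z_{s/2}-v_n,v_n^*\rangle$ is bounded above by monotonicity, because $z_{s/2}\in D(T_2)$. Since $z_s$ is a convex combination of $z_{s/2}$ and $x_0$ with positive weights, $\langle x_0-v_n,v_n^*\rangle$ is bounded below.

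By (1.9), the sequence $v_n^*$ is then bounded, and any weak cluster point lies in $Q$. So $Q\ne\varnothing$, and (3.4) gives $(f+h)(z_s)\ge f(x)=(f+h)(x)$. Using convexity and letting $s\downarrow0$, we get $(f+h)(z)\ge(f+h)(x)$.

Thus $x$ minimizes $f+h$ over $\operatorname{cl}W$. Both $h$ and the indicator of $\operatorname{cl}W$ are finite and continuous at $x_0\in\operatorname{dom}f$. The Moreau–Rockafellar formula gives

$$0\in\partial f(x)+Q+N,$$

where $N$ is the normal cone to $\operatorname{cl}W$ at $x$. Finally, $Q+N\subset T_2(x)$, because $T_2$ is maximal and $D(T_2)\subset\operatorname{cl}W$. ∎

**4. Applications.** We begin by locating condition (1.3) within Theorem 1. Let $Y$ be the subspace in (1.3), let $K$ be its translate containing both domains, and put

$$C_i^k=\{x\in K\mid\|x\|\le k,\ \psi_i(x)\le k\},\qquad i=1,2.$$

For large $k$, the closed convex sets $k(C_2^k-C_1^k)$ contain $0$ and increase to $Y$. By Baire's theorem one of them has an interior point in $Y$, and a later one also contains the negative of that point. Hence we can fix $k$ so that $C_2^k-C_1^k$ is a neighborhood of $0$ in $Y$.

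Take $C=C_1^k$ and $u_0\in C\cap C_2^k$. Given $y\in K$, write $\varepsilon(y-u_0)=v-u$ with $\varepsilon>0$, $v\in C_2^k$ and $u\in C$. Then
$$(\varepsilon y+u)/(1+\varepsilon)=(\varepsilon u_0+v)/(1+\varepsilon)\in C_2^k,$$
which proves (1.5).

The equivalent properties (a)–(c) hold here by the classical boundedness argument. For any $T_1$ as in (a) and any approximating sequence, (2.4) bounds $g_n(u_0)$ and the restrictions of $x_n^*$ to $Y$. Along a subsequence, $g_n$ thus converges on $K$ to a function $\alpha+\langle\,\cdot-x,a^*\rangle$. By (2.2) and (2.3),

$$\langle z-x,z^*-a^*\rangle\ge\alpha\ \text{ on }G(T_1),\qquad\langle z-x,z^*-(x^*-a^*)\rangle\ge-\alpha\ \text{ on }G(T_2).$$

Maximality forces $\alpha=0$, $a^*\in T_1(x)$ and $x^*-a^*\in T_2(x)$, and the corollary to Proposition 1 applies.

The next example lies outside (1.3).

**EXAMPLE 1.** Let $X=\ell^2$, with unit vectors $e_n$, and let $P$ be the compact convex set of $\xi\ge0$ with $\sum n\xi_n\le1$. Put

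$$p_n=e_n/n,\qquad a_n=-ne_n-2\sum_{k<n}ke_k.$$

This is a triangular array of the kind used by Gossez [10]. It satisfies $\langle p_k-p_n,a_k-a_n\rangle=0$. A monotone set in a Hilbert space has a maximal monotone extension whose domain lies in the closed convex hull of the original domain [5, Chapter II]. So there is a maximal monotone $T_1$ with $a_n\in T_1(p_n)$ and $D(T_1)\subset P$. Since $\langle p_n,a_n\rangle=-1$ and $p_n\to0$, monotonicity gives $0\notin D(T_1)$.

Let $T_2=\partial g$, where $g=+\infty$ off $P$ and

$$g(\xi)=\max\Big\{0,\ \sup_n\|a_n\|\big(n\xi_n-\tfrac12\big)\Big\}\quad\text{on }P.$$

At most one term of the supremum is positive at any point, so $D(T_2)=P$. Given $\xi\in P$, at most two indices satisfy $n\xi_n\ge\frac12$, and the other numbers $n\xi_n$ have supremum less than $\frac12$. For $z\in P$ and small $t$, the set $T_2(\xi+t(z-\xi))$ therefore contains either $0$ or the vector $n\|a_n\|e_n$ for one of those indices. Theorem 3 applies with $W=X$, and $T_1+T_2$ is maximal.

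The cone in (1.3) contains every $-p_n$ and lies in a countable union of compact sets, so it is not a closed subspace. The criterion of [6] requires one domain to be contained in the other. It also requires the least norm of the values of the operator with the larger domain to be locally bounded by a constant plus a fraction of that of the other operator. Here $D(T_2)\not\subset D(T_1)$, while every element of $T_2(p_n)$ has norm at least $g(p_n)/\|p_n\|=n\|a_n\|/2$. So that criterion fails in both orders.

Theorem 2 yields a product formula even when the pointwise sum is not maximal. For two subdifferentials, such formulas are due to Kato–Masuda [13].

**THEOREM 4.** *Let $X$ be a Hilbert space, and let $T_1,T_2$ be maximal monotone operators satisfying (1.8); for instance, let $\operatorname{cl}D(T_1)\subset D(T_2)$. Let $V(t)$ be the contraction semigroup generated by $-T$, where $T=T_1\oplus T_2$. Then for $t>0$ and $x\in\operatorname{cl}D(T)$,*

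$$V(t)x=\lim_{n\to\infty}\big[(I+\tfrac tnT_2)^{-1}(I+\tfrac tnT_1)^{-1}\big]^nx.\tag{4.1}$$

**Proof.** The mappings $F_\rho=(I+\rho T_2)^{-1}(I+\rho T_1)^{-1}$ are nonexpansive. By the nonlinear Chernoff theorem of Brézis–Pazy [7], it suffices to show that, for $\lambda>0$ and $h\in X$, the solution $v$ of $v+(\lambda/\rho)(v-F_\rho v)=h$ tends to $(I+\lambda T)^{-1}h$ as $\rho\downarrow0$.

Write $v=z+\rho a$ with $a\in T_1(z)$, and $z=y+\rho b$ with $b\in T_2(y)$. With $w=a+b$ we have $y=h-(\lambda+\rho)w$. Fix $x_0\in D(T_1)\cap D(T_2)$, $a_0\in T_1(x_0)$ and $b_0\in T_2(x_0)$. Monotonicity gives

$$\begin{aligned}0&\le\langle y-x_0,w-a_0-b_0\rangle+\rho\langle b,w-a_0-b\rangle\\&\le\langle h-x_0-(\lambda+\rho)w,\ w-a_0-b_0\rangle+\tfrac\rho2\|w-a_0\|^2-\tfrac\rho2\|b\|^2.\end{aligned}$$

Hence $w$ and $\rho\|b\|^2$ stay bounded, and $\rho a\to0$. Moreover,

$$z=\big(I+\lambda(T_1+(T_2)_\rho)\big)^{-1}(h-\rho a).$$

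These resolvents are nonexpansive. They converge pointwise to $(I+\lambda T)^{-1}$, because $T$ is maximal and equals the variational sum. So $z$, and with it $v$, has the required limit. ∎

We end with the limits of the results. The bound (1.9) cannot be omitted from Theorem 3, even in finite dimensions.

**EXAMPLE 2.** Let $D\subset\mathbb R^2$ be the union of the closed unit disc and the square $[0,1]^2$; this set is convex. The concave function $\omega(a,b)=a+2\sqrt{1-b}$ is positive on $D$ except at $(0,1)$, where it vanishes. Thus

$$E=\{(a,b,c)\mid(a,b)\in D,\ c\,\omega(a,b)\ge1\}$$

is closed and convex, and it projects onto $D\setminus\{(0,1)\}$.

Let $T_2$ be the subdifferential of the support function of $E$, and let $T_1$ be the normal cone mapping of $K=\mathbb R^2\times\{0\}$. A linear function maximized over $D$ at $(0,1)$ is also maximized at $(1,1)$. Hence $K\subset D(T_2)$, and Theorem 2 applies. But $(T_1+T_2)(0)=(D\setminus\{(0,1)\})\times\mathbb R$ is not closed, so $T_1+T_2$ is not maximal.

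**REMARK.** In Theorem 3 one cannot replace $\operatorname{cl}D(T_1)$ by $D(T_1)$. An unbounded skew-adjoint operator $T_1$ and $T_2=-T_1$ would satisfy the modified hypotheses with $W=X$, and their sum is not maximal. Reflexivity cannot be omitted from Theorem 3, or from the implication (c) ⇒ (a) of Theorem 1, because in Yang's example on $c_0$ [25] the operator $T_2$ is linear and continuous. We do not know whether the equivalence in Theorem 1 remains true without (1.5).
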